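# Convergence and Divergence of the Approximate Newton Iteration with a Barzilai–Borwein Term

Claude

*Autonomous unpublished manuscript*

**Abstract** The alternating direction approximate Newton (ADAN) method replaces the first term of the Hessian $A^*A+\rho B^*B$ by a Barzilai–Borwein (BB) scalar and keeps the second. The ordinary BB method converges with unit steps on every strictly convex quadratic. We ask whether this remains true when one term is kept exact. For a fixed $B$ and at least three unknowns, it is shown that the unit-step iteration converges for every $A$ with positive definite total Hessian if and only if $B^*B$ is a multiple of the identity. For any other $B$, it diverges geometrically for an open set of matrices $A$, from an open set of starting guesses that includes points arbitrarily near the solution. We also determine, up to a constant, how far the two terms may be from commuting. Let $A^*A$ have smallest eigenvalue $\mu>0$ and condition number $\kappa$, and let the lower safeguard on the BB scalar be at most $\mu$. Convergence is R-linear if $\rho B^*B$ is within $\mu/(50\sqrt\kappa)$ of a positive semidefinite matrix that commutes with $A^*A$. For every large $\kappa$, and at least three unknowns, divergence can occur within distance $7\mu/\sqrt\kappa$.

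**Keywords** Barzilai–Borwein method · Approximate Newton method · Inverse problems · Global convergence · Attracting cycle

**Mathematics Subject Classification** 90C20 · 65K05 · 65F10 · 65J22

## 1 Introduction

This paper concerns the regularized least squares problem

$$\min_{u\in\mathbb C^N}\ \Psi(u),\qquad \Psi(u)=\frac12\|Au-f\|^2+\frac\rho2\|Bu-c\|^2, \tag{1.1}$$

where $\rho>0$. We write

$$K=A^*A,\qquad R=\rho B^*B,\qquad H=K+R,$$

and assume throughout that $H$ is positive definite. In image reconstruction, $K$ is often dense and ill-conditioned, while $R$ is diagonalized by a Fourier transform. For this reason the ADAN method of Hager, Ngo, Yashtini, and Zhang [6] uses the approximate Newton step

$$u^{k+1}=u^k-(\delta_kI+R)^{-1}\nabla\Psi(u^k), \tag{1.2}$$

in which $\delta_kI$ is a BB approximation [1] to $K$ alone. Steps of this kind also occur in the splitting schemes of [3,15]. For (1.1), the step coincides with the trial step of SpaRSA [12] and with the structured BB step of Mannel, Aggrawal, and Modersitzki [9]. The convergence theorems in [3,6,9,12] all rely on a line search or a safeguarded partial step.

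When $R=0$, no such device is needed. Raydan [11] proved convergence on every strictly convex quadratic. Dai and Liao [5] showed that the convergence is R-linear, and Li and Sun [8] gave an explicit factor. Yang and Yuan recently found the sharp factor, proved local convergence at this rate for nonquadratic objectives [13], and constructed a Lyapunov function from the two extreme eigencomponents [14]. A fixed preconditioner can also be used [10]. The familiar failures of the BB method involve constraints [4] or a nonquadratic objective [2].

It is therefore natural to ask whether (1.2) converges on the quadratic (1.1). The iteration uses more exact information than the BB method does, so one might expect that it does. We have not found this question addressed. Our results are as follows.

1. If $K$ and $R$ commute, then (1.2) converges R-linearly (Lemma 3.1).
2. If $N\ge3$ and $R$ is not a multiple of the identity, then (1.2) diverges for an open set of invertible matrices $A$. The growth factor can be made as large as we wish, and even local convergence fails (Theorem 4.1).
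3. Let $K$ have smallest eigenvalue $\mu>0$ and condition number $\kappa$, and let the lower safeguard on $\delta_k$ be at most $\mu$. For $N\ge3$ and large $\kappa$, the largest distance from $R$ to a commuting positive semidefinite matrix that guarantees convergence lies between $\mu/(50\sqrt\kappa)$ and $7\mu/\sqrt\kappa$ (Theorems 3.2 and 4.2).

The quadratic analyses just cited use the fact that the eigenspaces of the Hessian are invariant under the iteration. When $KR\ne RK$, the eigenspaces of $K$ are no longer all invariant, and the convergence proof uses an energy inequality instead. Divergence is obtained from an attracting cycle of the normalized iteration. Li, Jiang, and Hong [7] used a computer-assisted attracting cycle, also of period seven, to rule out superlinear convergence of the ordinary BB method on an open set. The error decays along their cycle. It grows along ours, which is constructed by hand from a singular limit.

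Section 2 states the iteration and relates it to ADAN. Section 3 proves the convergence results, and Sect. 4 proves the divergence results. Section 5 gives the consequences for image reconstruction.

### 1.1 Notation

The inner product is $\langle x,y\rangle=x^*y$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For a positive definite $M$, we set $\|x\|_M^2=\langle x,Mx\rangle$. The relation $M_1\preceq M_2$ means that $M_2-M_1$ is positive semidefinite. The minimizer of (1.1) is $\bar u$. Errors and steps are denoted by $e^k=u^k-\bar u$ and $s^k=u^{k+1}-u^k$. Subscripts on vectors denote components.

## 2 The Algorithm

**Algorithm 1: Approximate Newton iteration with unit steps**

*Parameter:* $\delta_{\min}>0$. *Starting guess:* $u^0\ne u^1$. For $k=1,2,\dots$

**Step 1** Stop if $\nabla\Psi(u^k)=0$.

**Step 2** Set $\delta_k=\max\{\delta_{\min},\ \|As^{k-1}\|^2/\|s^{k-1}\|^2\}$.

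**Step 3** Compute $u^{k+1}$ from (1.2).

Termination gives the exact solution, so the convergence proofs consider only infinite sequences. Since $\nabla\Psi(u^k)=He^k$, we have for $k\ge1$

$$(\delta_kI+R)s^k=-He^k,\qquad (\delta_kI+R)e^{k+1}=(\delta_kI-K)e^k. \tag{2.1}$$

Subtracting consecutive instances of the first identity gives

$$(\delta_{k+1}I+R)s^{k+1}=(\delta_kI-K)s^k. \tag{2.2}$$

Multiplying $(e^0,e^1)$ by a nonzero scalar multiplies every error by that scalar and leaves the $\delta_k$ unchanged.

Algorithm 1 is also an instance of the full alternating direction scheme. ADAN minimizes $\phi(Bu)+\frac12\|Au-f\|^2$. It takes one partial step of the form (1.2), with $c=w^k-b^k/\rho$, and then sets

$$w^{k+1}=\operatorname*{argmin}_w\Big\{\phi(w)+\frac\rho2\|w-Bu^{k+1}-b^k/\rho\|^2\Big\},\qquad b^{k+1}=b^k+\rho(Bu^{k+1}-w^{k+1}).$$

The optimality condition for $w^{k+1}$ is $b^{k+1}\in\partial\phi(w^{k+1})$. If $\phi(w)=\frac\rho2\|w\|^2$ and $w^1=b^1=0$, then $b^k=\rho w^k$ and $c=0$ in every iteration. In this case ADAN with unit steps and a fixed $\delta_{\min}$ is exactly Algorithm 1.

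## 3 Convergence Analysis

We begin with commuting terms, where $K$ may be singular. The proof adapts the induction on eigencomponents in [5,8,11].

**Lemma 3.1** *If $KR=RK$, then Algorithm 1 converges R-linearly to $\bar u$ from every starting guess.*

*Proof* Use a common orthonormal eigenbasis. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $K$, and let $r_i$ be the corresponding eigenvalues of $R$. Set $L=\max\{\delta_{\min},\lambda_N\}$, so that $\delta_k\in[\delta_{\min},L]$. By (2.1),

$$e_i^{k+1}=\frac{\delta_k-\lambda_i}{\delta_k+r_i}\,e_i^k,\qquad s_i^k=-\frac{\lambda_i+r_i}{\delta_k+r_i}\,e_i^k. \tag{3.1}$$

Since $\lambda_i+r_i>0$, the number $\theta=\max\{1/2,\ \max_i (L-\lambda_i)/(L+r_i)\}$ is less than 1.

If $\delta_k\ge2\lambda_i/3$, then $|e_i^{k+1}|\le\theta|e_i^k|$. Otherwise, the inequality $\sum_j(\lambda_j-\delta_k)|s_j^{k-1}|^2\le0$ from Step 2 gives

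$$\frac{\delta_{\min}}3|s_i^{k-1}|^2\le L\sum_{j<i}|s_j^{k-1}|^2.$$

Both multipliers in (3.1) are bounded, and the second is bounded away from zero. Hence there is a constant $C$ such that, for $k\ge2$,

$$|e_i^{k+1}|\le\max\Big\{\theta|e_i^k|,\ C\sum_{j<i}|e_j^{k-1}|\Big\}.$$

Induction on $i$ gives $|e_i^k|=O(\theta^k)$. ∎

The next theorem allows the two terms not to commute. Its tolerance and its rate are independent of $N$ and $\|R\|$.

**Theorem 3.2** *Suppose that $\mu I\preceq K\preceq LI$ with $\mu>0$ and $\delta_{\min}\le L$, and set $\kappa=L/\mu$. If some positive semidefinite $R_0$ satisfies*

$$KR_0=R_0K\qquad\text{and}\qquad\|R-R_0\|\le\frac{\mu}{50\sqrt\kappa},$$

*then, from every starting guess,*

$$\|e^k\|^2=O\Big(\Big(1-\frac1{25\kappa}\Big)^k\Big).$$

The following scalar inequality transfers the information in Step 2 from the previous step to the new error.

**Lemma 3.3** *If $\alpha,\beta>0$, $\lambda\ge0$, and $m=\max\{\alpha,\beta-\alpha\}$, then*

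$$\beta(\beta\lambda-1)\big[(1-\alpha\lambda)^2-m^2\lambda^2\big]\le\frac\alpha2.$$

*Proof* If $\beta\le2\alpha$, the left side is $\beta(\beta\lambda-1)(1-2\alpha\lambda)$. Its maximum over $\lambda$ is $(2\alpha-\beta)^2/(8\alpha)\le\alpha/2$. If $\beta>2\alpha$, the left side is $-\beta(\beta\lambda-1)^2(1+(\beta-2\alpha)\lambda)\le0$. ∎

We now prove Theorem 3.2. Set $\epsilon=1/50$ and $\alpha_k=1/\delta_k\in[1/L,1/\mu]$, and define

$$T_k=(\delta_kI+R_0)^{-1}(\delta_kI-K),\qquad x^k=K^{-1}(K+R_0)e^k,\qquad h^k=(R-R_0)e^{k+1}.$$

Since $K$ and $R_0$ commute, $\|e^k\|\le\|x^k\|$. Therefore

$$\|h^k\|\le\epsilon\mu^{3/2}L^{-1/2}\|x^{k+1}\|. \tag{3.2}$$

By (2.1) and the identity $I-T_k=(K+R_0)(\delta_kI+R_0)^{-1}$,

$$e^{k+1}=T_ke^k-(\delta_kI+R_0)^{-1}h^k,\qquad x^{k+1}=T_kx^k-K^{-1}(I-T_k)h^k. \tag{3.3}$$

The proof tracks the quantities

$$Q_k=\|x^k\|^2_{K^{-1}},\qquad a_k=\alpha_k\|x^k\|^2,\qquad J_k=\alpha_k^2\|x^k\|_K^2.$$

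It is divided into three parts:

1. We bound $Q_{k+1}-Q_k$ in terms of $a_k$ and $J_k$.
2. We use the BB rule to bound $J_{k+1}$ in terms of $a_k$ and $a_{k+1}$.
3. We combine these bounds into an energy that decreases geometrically.

**Part 1** Consider one component in a common orthonormal eigenbasis of $K$ and $R_0$. Let $\lambda$ and $T$ be the corresponding eigenvalues of $K$ and $T_k$, and write $\alpha=\alpha_k$. Then $T$ lies between $0$ and $T_0=1-\alpha\lambda$, and (3.3) reads

$$x^+=Tx-(1-T)h/\lambda.$$

If $T_0\ge0$, then Young's inequality gives

$$|x^+|^2\le T^2\big(1+\epsilon(1-T)\big)|x|^2+(1+\epsilon^{-1})|h|^2/\lambda^2.$$

The coefficient of $|x|^2$ is increasing for $T\in[0,1]$, so it is at most $T_0^2+\epsilon\alpha\lambda$.

If $T_0<0$, then $|x^+|\le|T_0||x|+\alpha|h|$ and $|T_0|\le\alpha\lambda$. After squaring and dividing by $\lambda$, the cross term is at most

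$$2\alpha^2|x||h|\le\epsilon\alpha|x|^2+\epsilon^{-1}\alpha^3|h|^2.$$

In both cases, since $\alpha$ and $1/\lambda$ are at most $1/\mu$,

$$\frac{|x^+|^2}{\lambda}\le\Big(\frac{(1-\alpha\lambda)^2}{\lambda}+\epsilon\alpha\Big)|x|^2+\frac{51}{\mu^3}|h|^2.$$

Summing over the components and using (3.2) with $51\epsilon^2<0.03$, we obtain

$$Q_{k+1}\le Q_k+J_k-1.98\,a_k+0.03\,\|x^{k+1}\|^2/L. \tag{3.4}$$

**Part 2** Let

$$v=(I+\alpha_kR_0)^{-1}x^k,\qquad \hat x=T_kx^k=(I-\alpha_kK)v,\qquad X=\|x^{k+1}\|.$$

Note that $\|v\|\le\|x^k\|$. By (3.3),

$$s^k=-\alpha_k(Kv+p),\qquad p=(I+\alpha_kR_0)^{-1}h^k,\qquad\|p\|\le\|h^k\|.$$

Step 2 gives $\|s^k\|_K\le\delta_{k+1}^{1/2}\|s^k\|$. By the triangle inequality and (3.2),

$$\|Kv\|_K\le\delta_{k+1}^{1/2}\|Kv\|+2L^{1/2}\|p\|\le\delta_{k+1}^{1/2}\|Kv\|+2\epsilon\mu^{3/2}X.$$

Square this using $(a+b)^2\le1.1a^2+11b^2$, and set $\beta=\alpha_{k+1}/1.1$. This yields

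$$\langle Kv,(\beta K-I)Kv\rangle\le44\beta\epsilon^2\mu^3X^2.$$

Now apply Lemma 3.3 to each component of $v$, with $\alpha=\alpha_k$. Since $m\le1/\mu$,

$$\beta\langle\hat x,(\beta K-I)\hat x\rangle\le\frac{\alpha_k}2\|v\|^2+m^2\beta\langle Kv,(\beta K-I)Kv\rangle\le\frac{a_k}2+44\beta^2\epsilon^2\mu X^2.$$

Multiplying by $1.21$ and using $\alpha_{k+1}\mu\le1$, we find

$$\alpha_{k+1}^2\|\hat x\|_K^2\le1.1\,\alpha_{k+1}\|\hat x\|^2+0.605\,a_k+44\epsilon^2a_{k+1}. \tag{3.5}$$

It remains to replace $\hat x$ by $x^{k+1}$. Each eigenvalue of $T_k$ satisfies $0<1-T\le\max\{1,\alpha_k\lambda\}\le\lambda/\mu$. By (3.2) and (3.3),

$$\|\hat x-x^{k+1}\|\le\|h^k\|/\mu\le\epsilon X/\sqrt\kappa.$$

Consequently $\|\hat x\|\le(1+\epsilon)X$ and $\alpha_{k+1}\|\hat x-x^{k+1}\|_K\le\epsilon\, a_{k+1}^{1/2}$. We combine these bounds with (3.5) and the inequality $(a+\epsilon b)^2\le(1+\epsilon)(a^2+\epsilon b^2)$ to get

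$$J_{k+1}\le(1+\epsilon)\Big[\big(1.1(1+\epsilon)^2+44\epsilon^2+\epsilon\big)a_{k+1}+0.605\,a_k\Big]\le1.21\,a_{k+1}+0.62\,a_k. \tag{3.6}$$

**Part 3** For $k\ge2$, define

$$E_k=Q_k-0.03\,\|x^k\|^2/L+0.7\,a_{k-1}.$$

By (3.4), by (3.6) with $k$ replaced by $k-1$, and by $\|x^k\|^2/L\le a_k$,

$$E_{k+1}\le Q_k-0.07\,a_k+0.62\,a_{k-1}\le E_k-0.04\,a_k-0.08\,a_{k-1}.$$

Since $a_k\ge Q_k/\kappa$ and $E_k\le Q_k+0.7a_{k-1}$, it follows that $E_{k+1}\le(1-0.04/\kappa)E_k$. Finally, $Q_k\ge\|x^k\|^2/L$ implies $E_k\ge0.97\|e^k\|^2/L$. This proves Theorem 3.2. ∎

## 4 Divergence Analysis

For $\theta>1$, we call the pair $(K,R)$ *$\theta$-divergent* if there is a nonempty open set of initial errors $(e^0,e^1)$ from which Algorithm 1 does not terminate and satisfies

$$\liminf_{k\to\infty}\ \theta^{-k}\|e^k\|>0.$$

By homogeneity, this set can be taken to be a cone. It then contains starting guesses arbitrarily close to $\bar u$. The property does not depend on $f$ or $c$.

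**Theorem 4.1** *Let $N\ge3$, and fix $B$, $\rho$, and $\delta_{\min}$. If $B^*B$ is a multiple of the identity, then Algorithm 1 converges from every starting guess for every $A$ such that $H$ is positive definite. Otherwise, for every $\theta>1$ there is a nonempty open set of invertible $N\times N$ matrices $A$ for which $(A^*A,R)$ is $\theta$-divergent.*

The second result shows that the tolerance in Theorem 3.2 has the correct order.

**Theorem 4.2** *Let $N\ge3$ and $\mu\ge\delta_{\min}$. For every sufficiently large $\kappa$, there are a matrix $K$ with extreme eigenvalues $\mu$ and $\kappa\mu$, a positive definite $R$, and a number $r>0$ such that*

$$\|R-rI\|<\frac{7\mu}{\sqrt\kappa},\qquad\|R\|<\frac{14\mu}{\sqrt\kappa},$$

*and $(K,R)$ is $\theta$-divergent for some $\theta>1$.*

Both theorems come from one construction, which depends on a small parameter $t>0$. We write $X\simeq t^jY$ if $X=t^jF$, where $F$ extends smoothly to $t=0$ and equals $Y$ there. Smoothness is joint in $t$ and the real and imaginary parts of any other variables. The notation applies entrywise to vectors and matrices. In this section, $O(t^j)$ means $t^j$ times such a smooth function.

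Fix $y\ge6.5$ and define

$$\psi(n)=\frac{n^8+y^4n^3}{y^7(n-1)^2},\qquad n>1.$$

The derivative $\psi'(n)$ has the sign of $n^5(6n-8)-y^4(3-n)$. Hence it vanishes at some $n_*\in(4/3,3)$. Set

$$z_*=\sqrt{n_*-1},\qquad \nu=\Big(\frac{y-z_*}{\psi(n_*)}\Big)^{1/4},\qquad G_*=\frac{yz_*}{n_*^2}. \tag{4.1}$$

Here $z_*\in(1/\sqrt3,\sqrt2)$, and $z/(1+z^2)^2$ is decreasing on this interval. Therefore

$$G_*>\frac{\sqrt2}{9}\,y>1. \tag{4.2}$$

**Lemma 4.3** *Let $D=\operatorname{diag}(0,t^{-7},t^{-10})$. Let $\Gamma(t)$ be a real symmetric $3\times3$ matrix that is smooth in $t$, positive semidefinite for small $t>0$, and satisfies*

$$\Gamma(0)=0,\qquad\Gamma_{12}\simeq-\nu t^8,\qquad\Gamma_{13}\simeq-yt^5,\qquad\Gamma_{23}=O(t^{12}).$$

*In some orthonormal basis, let*

$$K=\mu\operatorname{diag}(I+D,1,\dots,1),\qquad R=\mu\operatorname{diag}(\Gamma,r_4,\dots,r_N),$$

*where $\mu\ge\delta_{\min}$ and $r_j\ge0$ may depend on $t$. If $1<\theta^7<G_*$, then for every sufficiently small $t>0$, all pairs of positive semidefinite matrices in a neighborhood of $(K,R)$ are $\theta$-divergent.*

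The mechanism is as follows. A step with $\delta_k$ of order $\mu$ multiplies the third component by a factor of order $t^{-10}$. The entry $\Gamma_{13}$ carries part of this growth into the first component, which could never grow if $K$ and $R$ commuted. The second component controls the next six steps and restores the initial proportions.

*Proof* We first compute seven steps when $N=3$. We then find an attracting fixed point of the resulting map, and finally extend it to higher dimensions and nearby problems.

**Part 1** Let $N=3$ and write $\delta_k=\mu(1+\xi_k)$. Since $\delta_{\min}\le\mu$, Step 2 and (2.2) become

$$\xi_{k+1}=\frac{\langle s^k,Ds^k\rangle}{\|s^k\|^2},\qquad g^k=(\xi_kI-D)s^k,\qquad s^{k+1}=\big((1+\xi_{k+1})I+\Gamma\big)^{-1}g^k. \tag{4.3}$$

With $\omega=1/(1+\xi)$, the cofactor formula gives

$$\big((1+\xi)I+\Gamma\big)^{-1}=\omega\begin{pmatrix}1+O(t)&\omega t^8(\nu+O(t))&\omega t^5(y+O(t))\\ \omega t^8(\nu+O(t))&1+O(t)&\omega\,O(t^{12})\\ \omega t^5(y+O(t))&\omega\,O(t^{12})&1+O(t)\end{pmatrix}. \tag{4.4}$$

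The remainders are smooth in $(t,\omega)$ for small $t$ and $\omega$ in a neighborhood of $[0,1]$.

Start from

$$\xi_1=t^5h,\qquad s^1=(1,\ t^8p,\ t^5z), \tag{4.5}$$

where $h>0$ and $p,z\in\mathbb C\setminus\{0\}$. Introduce the abbreviations

$$n=1+|z|^2,\quad G=\frac{yz}{n^2},\quad P=\frac{np}{yz},\quad Z=\frac ny,\quad U=Z^2|P|^2,\quad Y=U^2(y+Z^{-5}).$$

Substitution shows that $Y=|p|^4\psi(n)$.

By (4.3), $g^1\simeq(t^5h,\,-tp,\,-t^{-5}z)$ and $\xi_2\simeq n-1$. Then (4.4) gives

$$s^2\simeq\Big(-\frac{yz}{n^2},\ -\frac{tp}n,\ -\frac{t^{-5}z}{n}\Big).$$

Continuing in this way produces the following table. The last two columns hold in the sense of $\simeq$.

$$\begin{array}{c|l|l|l}
k&\xi_k&s^k/G&g^k/G\\ \hline
2&\xi_2\simeq n-1&(-1,\ -tP,\ -t^{-5}Z)&(1-n,\ t^{-6}P,\ t^{-15}Z)\\
3&t^{-10}-\xi_3\simeq Z^{-2}&(t^{10},\ t^4P,\ t^{-5}Z)&(1,\ t^{-6}P,\ -t^{-5}/Z)\\
4&t^{-10}-\xi_4\simeq t^8|P|^2/Z^2&(t^{10},\ t^4P,\ -t^5/Z)&(1,\ t^{-6}P,\ t^{13}|P|^2/Z^3)\\
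5&\xi_5\simeq t^{-8}/U&(t^8U,\ t^2UP,\ t^{21}Y)&(1,\ t^{-6}P,\ -t^{11}Y)\\
6&t^{-7}-\xi_6\simeq t^5/|P|^2&(t^7,\ tP,\ -t^{18}Y)&(1,\ -t^6P/|P|^2,\ t^8Y)\\
7&t^{-7}-\xi_7\simeq t^5/|P|^2&(t^7,\ -t^{13}P/|P|^2,\ t^{15}Y)&(1,\ t^{18}P/|P|^4,\ -t^5Y)\\
8&\xi_8\simeq t^5/|P|^2&(1,\ t^8\nu,\ t^5(y-Y))&
\end{array}$$

Each row follows from the preceding one by (4.3) and (4.4). The differences in the second column are computed from

$$\lambda-\xi_{k+1}=\frac{\langle s^k,(\lambda I-D)s^k\rangle}{\|s^k\|^2},\qquad\lambda\in\{t^{-7},t^{-10}\},$$

so no cancellation occurs in them.

After $s^2$, the off-diagonal entries of (4.4) contribute at leading order in exactly four places:

$$\begin{aligned}
s^3_1/G&\simeq t^{10}\big[(1-n)+yZ\big]=t^{10},\\
s^5_3/G&\simeq t^8U\big[t^{13}yU+t^{13}|P|^2/Z^3\big]=t^{21}Y,\\
s^8_2/G&\simeq t^8\nu,\\
s^8_3/G&\simeq t^5y-t^5Y.
\end{aligned}$$

All other off-diagonal contributions have higher order. The closest are the contribution of $\Gamma_{23}$ to $s^5_3$, which is $O(t^{22})$, and the contributions of $\Gamma_{13}$ and $\Gamma_{23}$ to $s^6_3$, which are $O(t^{19})$ and $O(t^{20})$.

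Every operation above is a sum, a product, or a division by a power of $t$ times a smooth function that is nonzero at $t=0$. The table therefore holds with the smoothness required by $\simeq$.

**Part 2** The pair $(\xi_8,\,s^8/s^8_1)$ again has the form (4.5). This defines a return map $F_t(p,z,h)$, which extends smoothly to $t=0$. By the last row of the table,

$$F_0(p,z,h)=\Big(\nu,\ \ y-|p|^4\psi(1+|z|^2),\ \ \frac{y^2|z|^2}{(1+|z|^2)^2|p|^2}\Big).$$

By (4.1), $F_0$ has a fixed point with $p=\nu$ and $z=z_*$.

Regard $F_0$ as a map of five real variables. Its first entry is constant, and none of its entries depends on $h$. At the fixed point, the derivative of the second entry with respect to $z$ vanishes because $\psi'(n_*)=0$. The Jacobian is thus strictly block lower triangular, and all its eigenvalues are zero.

By the implicit function theorem, for small $t>0$ the map $F_t$ has a nearby fixed point whose Jacobian has spectral radius less than 1. At this point,

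$$\xi_8=\xi_1,\qquad s^8=G_ts^1,\qquad G_t\to G_*\quad\text{as }t\to0.$$

Fix $t$ small enough that $|G_t|>\theta^7$. This choice does not depend on $\mu$ or the $r_j$.

**Part 3** If $N>3$, append the coordinates $s_j/s_1$, $j\ge4$, to the state. The subspace on which they vanish is invariant and contains the cycle from Part 2. The extra components satisfy

$$s_j^{k+1}=\frac{\xi_k}{1+\xi_{k+1}+r_j}\,s_j^k.$$

They affect $\xi_{k+1}$ and the first three components only through the terms $|s_j^k|^2$ in $\|s^k\|^2$. Hence the Jacobian of the return map is block diagonal at the fixed point. Since $\xi_8=\xi_1$, its additional eigenvalues have modulus

$$\frac1{|G_t|}\prod_{k=1}^7\frac{\xi_k}{1+\xi_{k+1}+r_j}<1.$$

The fixed point is therefore attracting in the full space of states, each consisting of $\delta$ and the direction of $s$.

Along the cycle, $s^k\ne0$ and $\delta_k>\mu\ge\delta_{\min}$. Thus the return map is smooth near the fixed point, jointly in the state and in $(K,R)$. By the implicit function theorem, every nearby pair of matrices also has an attracting fixed point, with a multiplier of modulus greater than $\theta^7$.

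For any state in its basin, the ratio $\|s^{7j+8}\|/\|s^{7j+1}\|$ converges to that modulus. The intermediate ratios $\|s^{k+1}\|/\|s^k\|$ are bounded away from zero. Hence $\liminf\theta^{-k}\|s^k\|>0$. By (2.1), $\|s^k\|\le\|H\|\|e^k\|/\delta_{\min}$, so the same holds for $e^k$.

Finally, $(\delta_1,s^1)$ depends continuously on $(e^0,e^1)$. The initial errors that lead into the basin therefore form an open set. To see that it is nonempty, take $\delta_1,s^1,\dots,s^7$ from the cycle and set

$$e^1=-H^{-1}(\delta_1I+R)s^1,\qquad e^0=e^1-s^7.$$

Step 2 then returns $\delta_8=\delta_1$, and Step 3 produces $s^1$. ∎

*Proof of Theorem 4.1* The first assertion follows from Lemma 3.1.

Now suppose that $R$ is not a multiple of the identity. Since $N\ge3$, it has orthonormal eigenvectors $v_1,v_2,v_3$ whose eigenvalues satisfy $\eta_1\ne\eta_2$ and $\eta_1\ne\eta_3$. Choose $y\ge6.5$ with $\sqrt2y/9>\theta^7$, and define the angles

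$$\varphi=\frac{\nu t^7}{\eta_1-\eta_2},\qquad\chi=\frac{yt^4}{\eta_1-\eta_3}.$$

Let $v=v_1\cos\varphi+v_2\sin\varphi$, and set

$$q_1=v\cos\chi+v_3\sin\chi,\qquad q_2=-v_1\sin\varphi+v_2\cos\varphi,\qquad q_3=-v\sin\chi+v_3\cos\chi.$$

Complete these vectors to an orthonormal basis with the remaining eigenvectors of $R$.

Take $\mu=1/t$, which exceeds $\delta_{\min}$ for small $t$, and let $\Gamma_{ij}=t\langle q_i,Rq_j\rangle$ for $i,j\le3$. Then $\Gamma(0)=0$ and

$$\begin{aligned}
\Gamma_{12}&=t(\eta_2-\eta_1)\sin\varphi\cos\varphi\cos\chi\simeq-\nu t^8,\\
\Gamma_{13}&=t(\eta_3-\eta_1\cos^2\varphi-\eta_2\sin^2\varphi)\sin\chi\cos\chi\simeq-yt^5,\\
\Gamma_{23}&=t(\eta_1-\eta_2)\sin\varphi\cos\varphi\sin\chi=O(t^{12}).
\end{aligned}$$

In this basis the given $R$ has the form required by Lemma 4.3. Let $K$ be the matrix in that lemma. For small $t$, the conclusion holds for every $A$ near $K^{1/2}$. ∎

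*Proof of Theorem 4.2* Take $y=6.5$, and define $t$ by $\kappa=1+t^{-10}$. Apply Lemma 4.3 with $r_j=7t^5$ and

$$\Gamma=\begin{pmatrix}7t^5&-\nu t^8&-6.5t^5\\-\nu t^8&7t^5&0\\-6.5t^5&0&7t^5\end{pmatrix}.$$

For $r=7\mu t^5$, we have

$$\|R-rI\|=\mu t^5\sqrt{6.5^2+\nu^2t^6}.$$

Since $t^5\sqrt\kappa\to1$, the matrix $R$ is positive definite and both norm bounds hold for large $\kappa$. By (4.2), $G_*>1$, so the lemma applies with some $\theta>1$. ∎

## 5 Application to Image Reconstruction

Let $B$ be the periodic finite difference gradient on an image with $N\ge3$ pixels. Then $B^*B$ is diagonalized by the Fourier transform $\mathcal F$, and its null space consists of the constant images.

In the parallel MRI model of [6], $A$ stacks the blocks $P\mathcal FS_i$, where $P$ selects frequencies and $S_i$ is the diagonal sensitivity matrix of coil $i$. Suppose that the sensitivities are spatially constant and not all zero, and that the zero frequency is sampled. Then $K$ commutes with $R$ and $H$ is positive definite. By Lemma 3.1, unit steps converge on (1.1) regardless of the other frequencies sampled. The same holds for a periodic blur whose kernel has nonzero sum.

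On the other hand, $B^*B$ is singular and nonzero, so it is not a multiple of the identity. Theorem 4.1 and the reduction in Sect. 2 give the following.

**Corollary 5.1** *Fix this $B$, any $\rho>0$, and any $\delta_{\min}>0$. Let $\phi(w)=\frac\rho2\|w\|^2$ and $w^1=b^1=0$. For a nonempty open set of invertible matrices $A$, ADAN with unit steps and fixed $\delta_{\min}$ produces unbounded iterates from a nonempty open set of starting guesses $(u^0,u^1)$. This set contains points arbitrarily close to the solution.*

Thus the partial step and safeguards in [6] cannot all be omitted, even for a quadratic regularizer and even near the solution. The convergence theorem of [6], which uses them, is unaffected. The matrices in Corollary 5.1 are very ill-conditioned, and we do not claim that they arise from clinical coil sensitivities.

## 6 Conclusion

With three or more unknowns, Raydan's theorem extends to the approximate Newton iteration for all data matrices only when the exact term is a multiple of the identity. For a given positive definite $A^*A$, convergence persists when the exact term is within a small multiple of $\mu/\sqrt\kappa$ of a commuting positive semidefinite matrix, and this order cannot be improved in general. The best constant, which lies between $1/50$ and $7$ for large $\kappa$, remains to be determined, as does the classification for $N=2$.
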